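# The Oracle Property under Collinearity: the Adaptive Elastic Net for the Cox Model of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Cox model with a fixed number of bounded, standardized covariates that satisfy linear relations, exactly or up to errors of order $o(n^{-1/2})$. The oracle property is understood to allow the retention of covariates that are linear combinations of the active ones. We prove that some estimator has this property at every coefficient vector if and only if every minimal relation involves at most three covariates. In that case a suitably tuned Adaptive Elastic Net has it, together with the grouping effect. For $s$-sparse vectors, $s\ge2$, such an estimator exists if and only if no minimal relation has length between $4$ and $2s$. For exact relations and nonrandom tuning, the Adaptive Elastic Net can attain the property at all $s$-sparse vectors if and only if a null space condition for unweighted $\ell_1$ minimization holds.

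## 1. Introduction

Survival studies often record overlapping risk factors. A total is entered with its parts, age is entered with period and cohort, or a factor is entered with all its levels. Such covariates are linearly dependent, and variable selection is expected to remove the redundancy without losing efficiency.

Tibshirani [16] brought the Lasso to the Cox model. The oracle property was proved for nonconcave penalties by Fan and Li [7], and for the Adaptive Lasso of Zou [20] by Zhang and Lu [18]. Bradic, Fan and Jiang [4] treated high dimensions. For correlated covariates, Zou and Hastie [21] introduced the Elastic Net and its grouping effect. Zou and Zhang [22] combined the two ideas in the Adaptive Elastic Net, and Li, Wei and Dai [12] carried it over to the Cox model.

The two properties are studied in [12] under opposite assumptions. The grouping effect concerns correlations tending to one, whereas the oracle theorem assumes a positive definite information matrix. The simulation that illustrates both has a singular design, with $x_2=x_3$, $x_6=x_7$ and $x_4=2x_1+x_2/2+x_3/2$. This leaves a basic question: under which collinearities does the method have the oracle property?

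We answer it for fixed dimension, bounded standardized covariates, and relations that hold up to $o(n^{-1/2})$. For nearly equal covariates, this is the only range in which the two properties can coexist (Proposition 3.1). The oracle property is that of Definition 2.1, and $s\ge2$.

1. Some estimator has the oracle property at all $s$-sparse vectors if and only if no minimal relation has length between $4$ and $2s$ (Theorem 4.2).
2. The Adaptive Elastic Net, with tuning that does not depend on the relations, has both properties at all $s$-sparse vectors under a null space condition $(N_s)$ (Theorem 4.3).
3. If the relations are exact and $(N_s)$ fails, then every nonrandom tuning fails on an open set of coefficients on some support of size at most $s$ (Theorem 4.4). In this sense the ridge term and the adaptive weights handle no design that unweighted $\ell_1$ minimization cannot.
4. With no restriction on sparsity, the Adaptive Elastic Net has the oracle property whenever any estimator has it. This happens exactly when all minimal relations have length at most three (Theorem 4.5).

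The closest earlier work is as follows. Knight and Fu [11] studied Lasso-type estimators on nearly singular designs. Jia and Yu [10] studied sign consistency of the one-step Elastic Net, and Xiong, Dai and Qian [17] treated fully aliased columns. Uniqueness of all $s$-sparse representations requires that there be no relation of length at most $2s$ (Donoho and Elad [6]). Their recovery by $\ell_1$ minimization is governed by the null space property (Gribonval and Nielsen [8]). Both conditions exclude the short relations that motivate grouping. Tardivel and Bogdan [15] tied the thresholded Lasso to $\ell_1$ identifiability; see [14] for the polytope geometry. Davies and Gribonval [5] constructed particular matrices on which reweighted $\ell_1$ minimization fails. Theorem 4.4 concerns every design violating $(N_s)$ and every mixture of Lasso and ridge in the first step. The idea of judging a selected model by its span appears in Zhang, Bien and Taeb [19].

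Section 2 defines the model and the method. Section 3 treats the grouping effect and the geometry of linear relations. Section 4 proves the main theorems, and Section 5 applies them to examples.

## 2. Adaptive Elastic Net method

We follow $n$ independent individuals on $[0,1]$, subject to censoring at a time $C$. The observed covariate $X_n(t)\in\mathbb R^p$ and the hazard are
$$X_n(t)=X(t)+\varepsilon_nW(t),\qquad h(t)=h_0(t)\exp\{\beta_0^TX_n(t)\}.$$
Here $p$ is fixed and $0\le\varepsilon_n\to0$. The components of $X$ may be linearly dependent. We call the relations *exact* if $\varepsilon_n=0$, in which case $W$ plays no role. We assume the following throughout.

- **(a)** The law of $(X,W,C)$ does not depend on $n$ or $\beta_0$, and $h$ is the hazard given $(X,W,C)$. The processes $X,W$ are bounded and left-continuous with right limits. The function $h_0$ is positive and integrable, and $P(C\ge1)>0$.
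- **(b)** $X(t)$ and $W(t)$ have mean zero given $C\ge t$. The matrix $G=E\int_0^1 1\{C\ge t\}X(t)X(t)^Tdt$ has unit diagonal.
- **(c)** If $u^TX(t)+v^TW(t)=0$ almost everywhere on $\{C\ge t\}$, then $v=0$.

Centering does not change the partial likelihood, so (b) is the usual standardization.

Let $R_n(\beta)$ be $-1/n$ times the log partial likelihood. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The Elastic Net estimator $\tilde\beta$ and the Adaptive Elastic Net estimator $\hat\beta$ are
$$\tilde\beta=\arg\min\big\{R_n(\beta)+\lambda_1\|\beta\|_1+\lambda_2|\beta|^2\big\},$$
$$\hat\beta=\arg\min\Big\{R_n(\beta)+\lambda_1^*\sum_j\omega_j|\beta_j|+\lambda_2|\beta|^2\Big\},\qquad \omega_j=|\tilde\beta_j|^{-\gamma}.$$
The exponent $\gamma>0$ is fixed, while $\lambda_1\ge0$, $\lambda_2>0$ and $\lambda_1^*>0$ may depend on $n$. We put $\infty\cdot0=0$, so an infinite weight forces a zero coefficient. Both minimizers are unique.

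Let $N=\ker G$ be the space of relations, let $H=N^\perp$, and let $\Pi$ be the orthogonal projection onto $H$. Then $\beta^TX$ depends only on $\Pi\beta$. Put $\theta_0=\Pi\beta_0$.

The $j$th covariate corresponds to the *column* $a_j=\Pi e_j$. By (b), all columns lie on the ellipsoid $\{\theta\in H:\theta^TG\theta=1\}$. After changing the signs of some covariates, we may therefore assume that parallel columns are equal. We use the following terms.

- A *representation* of $\theta\in H$ is a vector $b$ with $\Pi b=\theta$.
- A *circuit*, or minimal relation, is a minimal set of indices whose columns are linearly dependent. Its *length* is its size.
- A *flat* is a subspace spanned by columns, including $\{0\}$.
- A vector $b$ is *carried by* a flat $F$ if $a_j\in F$ whenever $b_j\ne0$.
- $F(\beta_0)$ is the span of the columns $a_j$ with $\beta_{0j}\ne0$.

Let $J$ be the partial likelihood information at $\theta_0$ in the model with covariate $X$. It is positive definite on $H$. For a subspace $E\subset H$, define the symmetric matrix $\Gamma_E$ by
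$$u^T\Gamma_Eu=\max_{v\in E}\,(2u^Tv-v^TJv).$$
This is the inverse information of the submodel $E$. Clearly $\Gamma_E\le\Gamma_F$ if $E\subset F$.

**Definition 2.1.** An estimator $\hat\beta$ has the *oracle property* at $\beta_0$ if the following hold with $F=F(\beta_0)$.

- **(O1)** $P(\hat\beta\text{ is carried by }F)\to1$.
- **(O2)** $\sqrt n(\Pi\hat\beta-\theta_0)\xrightarrow{D}\mathcal N(0,\Gamma)$ for some $\Gamma\le\Gamma_F$, and $\sqrt n\,\varepsilon_n(\hat\beta-\beta_0)\xrightarrow{P}0$.

It has the *grouping effect* at $\beta_0$ if, whenever $a_j=a_l$, we have $\hat\beta_j-\hat\beta_l\xrightarrow{P}0$ and the probability that exactly one of the two is zero tends to $0$.

Condition (O1) lets the estimator keep covariates that add no dimension to the true model. Some allowance of this kind is needed if a copy of an active covariate is to be selected. Condition (O2) says that the linear predictor is estimated as well as if the true model were known. Its two parts concern the coefficients of $X$ and of $W$. When $N=\{0\}$ and $\varepsilon_n=0$, this is the property in [7, 12], except that a smaller variance is also accepted.

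## 3. Grouping effect and linear relations

We first find how close two covariates must be for both properties to be possible.

**Proposition 3.1.** *Suppose that $a_j=a_l$ for some $j\ne l$. If an estimator satisfies (O2) and has the grouping effect at $\beta_0=e_j$, then $\sqrt n\,\varepsilon_n\to0$.*

*Proof.* Otherwise (O2) gives $\hat\beta\to e_j$ in probability along a subsequence. Then $\hat\beta_j-\hat\beta_l\to1$ along it. ∎

The rest of this section is deterministic. A *direction* is a line spanned by a column. A two-dimensional flat is *ordinary* if it contains exactly two directions, and *long* otherwise. We use two classical results.

- **Sylvester–Gallai theorem** (see [3]). If finitely many lines through the origin span $\mathbb R^3$, then some plane contains exactly two of them.
- **Hoffman's bound** [9]. The distance from a point to the solution set of a feasible system of linear equations and inequalities is at most a constant times the violation of the system. The constant depends only on the coefficient matrix.

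The next two lemmas are a version, for real vectors and bounded dimension, of Birkhoff's description of modular geometries [2].

**Lemma 3.2.** *A family of columns with no circuit of length at least four splits into blocks whose spans have dimension at most two and form a direct sum. The flats of this family are closed under intersection.*

*Proof.* Suppose two long planes share a direction. Two further directions from each then give four vectors in a three-dimensional space, no three of them coplanar. They form a circuit of length four, which is excluded.

We may therefore take as blocks the long planes and the remaining directions. Every circuit of length at most three lies in one block. The space of relations is spanned by relations supported on circuits, so the sum of the blocks is direct.

A flat is obtained by choosing, in each block, the origin, one direction or the whole span. Such choices are closed under intersection. ∎

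**Lemma 3.3.** *Let $s\ge2$. The intersection of any two flats of dimension at most $s$ is a flat if and only if no circuit has length in $[4,2s]$.*

*Proof.* Suppose there is no such circuit. Choose a basis of columns for each of the two flats. Their union has at most $2s$ members, so Lemma 3.2 applies to it.

Conversely, suppose the intersection property holds, and take a circuit of least length $k$ in $[4,2s]$.

If $k\ge5$, split it into parts of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Their spans meet in a line, which must contain a column. The expansion of this column in the larger part has no zero coefficient. We obtain a circuit of length $\lceil k/2\rceil+1\in[4,k-1]$, a contradiction.

If $k=4$, the span of the circuit contains an ordinary plane, by the Sylvester–Gallai theorem. Some member $u$ of the circuit lies outside this plane. The planes spanned by $u$ and each of the other three members meet the ordinary plane in three distinct lines. Each is a flat, hence a direction. This is again a contradiction. ∎

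Let $F$ be a flat whose columns contain no circuit of length at least four. The directions divide each block of $F$ into the origin, open rays and, in a plane, open sectors. A *cell* of $F$ is a sum of one such piece from each block. It consists of the strictly positive combinations of certain linearly independent vectors $\pm a_j$, called its *generators*.

The *signed columns* of a vector $b$ are the vectors $\operatorname{sgn}(b_j)a_j$ with $b_j\ne0$. Two facts can be checked block by block.

- **(C1)** Among the representations of $\theta\in F$ carried by $F$, those of least $\ell_1$ norm are exactly those whose signed columns are the generators of the cell of $\theta$. Indeed, the vectors $\pm a_j$ in a plane lie on an ellipse. They are thus the vertices of a convex polygon whose edges join neighbours.
- **(C2)** If $b$ is carried by $F$, then every point in the cell of $\Pi b$ has a representation with the same support and signs as $b$. Indeed, within a block, the strictly positive combinations of given signed columns form a union of pieces.

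Call $b$ *minimal* if it has least $\ell_1$ norm among all representations of $\Pi b$. By duality, this holds if and only if the subdifferential $\partial\|b\|_1$ meets $H$. Minimality therefore depends only on the signs of $b$, and it persists when coordinates are set to zero.

Call a flat $F$ *$\ell_1$-closed* if every minimal representation of every $\theta\in F$ is carried by $F$. Flats of dimension at most one are always $\ell_1$-closed, because the ellipsoid is strictly convex. Our null space condition is

$$(N_s)\qquad\text{every flat of dimension at most }s\text{ is }\ell_1\text{-closed.}$$

If all circuits are longer than $s+1$, this is the usual null space property: $\|h_S\|_1<\|h_{S^c}\|_1$ for all $0\ne h\in N$ and $|S|\le s$.

**Lemma 3.4.** *If $(N_s)$ holds with $s\ge2$, then no circuit has length in $[4,2s]$. If every circuit has length at most three, then $(N_s)$ holds for all $s$.*

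*Proof.* Let $F,F'$ be $\ell_1$-closed. A minimal representation of $\theta\in F\cap F'$ is carried by both, so $F\cap F'$ is spanned by columns. Lemma 3.3 gives the first claim.

For the second, apply (C1) to $H$. Every flat is a union of cells of $H$ and contains their generators. ∎

Finally, we describe the representation that the Elastic Net chooses. For $0<\rho<\infty$, put
$$b_\rho(\theta)=\arg\min\{\|b\|_1+\rho|b|^2:\ \Pi b=\theta\}.$$
Let $b_\infty(\theta)=\theta$, and let $b_0(\theta)$ be the minimal representation of least Euclidean norm. By uniqueness these vectors are *balanced*: equal columns have equal coefficients.

**Lemma 3.5.** *For each $\theta$, we have $b_\rho(\theta)=b_0(\theta)$ for all sufficiently small $\rho$. The map $(\rho,\theta)\mapsto b_\rho(\theta)$ is continuous on $[0,\infty]\times H$.*

*Proof.* The first claim is a case of exact regularization [13]. Write $b_0=b_0(\theta)$, and let $d$ be the distance from a representation $b$ to the set of minimal ones. Hoffman's bound gives $\|b\|_1\ge\|b_0\|_1+cd$ with $c>0$. Also $|b|^2\ge|b_0|^2-2|b_0|d$. So $b_0$ is optimal when $2\rho|b_0|\le c$.

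For $0<\rho<\infty$, the map $b_\rho$ is continuous. On the set of $\theta$ where it has given support $S$ and given signs, it is affine. Its linear part there is the pseudo-inverse of the matrix $(a_j)_{j\in S}$. Hence $b_\rho$ is Lipschitz with a constant independent of $\rho$.

For fixed $\theta$, continuity at $\rho=0$ follows from the first claim. On $(0,\infty]$ it follows from strong convexity of $\rho^{-1}\|b\|_1+|b|^2$. Together with the uniform Lipschitz bound, this gives joint continuity. ∎

## 4. Oracle property

Throughout this section we assume $\sqrt n\,\varepsilon_n\to0$.

For $(\theta,v)\in H\times\mathbb R^p$, let $L_n(\theta,v)$ be $-1/n$ times the log partial likelihood with linear predictor $\theta^TX+v^TW$. Thus $R_n(\beta)=L_n(\Pi\beta,\varepsilon_n\beta)$.

The Kullback–Leibler divergence between the laws of the sample under $(\theta_0,\varepsilon_n\beta_0)$ and $(\theta_0,0)$ is $O(n\varepsilon_n^2)=o(1)$. We may therefore compute all limits under $(\theta_0,0)$. In particular, two representations of $\theta_0$ give laws whose total variation distance tends to zero.

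The function $L_n$ is convex, and its gradient and Hessian are bounded by constants. We use the following results of Andersen and Gill [1, Sections 3 and 4]. The vector $\sqrt n\nabla L_n(\theta_0,0)$ is asymptotically normal, with mean zero and covariance equal to the information matrix. The Hessian converges uniformly near $(\theta_0,0)$ to a continuous limit, which equals that matrix at $(\theta_0,0)$.

By (a)–(c), the information is positive definite on $H\times\mathbb R^p$, and its $\theta$-block is $J$. By convexity there is $c>0$ such that, with probability tending to one and uniformly in $\Delta=(\theta-\theta_0,v)$,
$$L_n(\theta,v)-L_n(\theta_0,0)\ge c\min(|\Delta|^2,|\Delta|)-O_P(1/n).\tag{4.1}$$

**Lemma 4.1.** *Let $D\subset\mathbb R^p$ be a subspace with $\theta_0\in E=\Pi D$. Let $\beta^\circ$ minimize*
$$R_n(\beta)+\mu\sum_jw_j|\beta_j|+\lambda|\beta|^2$$
*over $D$. Here $\mu,\lambda\ge0$ are nonrandom, $\mu+\lambda=O(n^{-1/2})$, and the $w_j$ converge in probability to positive constants. Suppose that $\liminf n\lambda>0$ or that $\Pi$ is injective on $D$. Then*
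$$\beta^\circ=O_P(1),\qquad \Pi\beta^\circ-\theta_0=O_P(n^{-1/2}),\qquad \nabla L_n(\Pi\beta^\circ,\varepsilon_n\beta^\circ)=O_P(n^{-1/2}).$$
*If $\mu+\lambda=o(n^{-1/2})$, then $\sqrt n(\Pi\beta^\circ-\theta_0)\xrightarrow{D}\mathcal N(0,\Gamma_E)$.*

*Proof.* Fix a representation $b\in D$ of $\theta_0$. Then $R_n(b)=L_n(\theta_0,0)+o_P(1/n)$. Compare $\beta^\circ$ with $b$ and use (4.1). Both $\min(|\Delta|^2,|\Delta|)$ and the penalty at $\beta^\circ$ are $O_P(\mu+\lambda+1/n)$.

Hence $\Delta\to0$ in probability, and either hypothesis gives $\beta^\circ=O_P(1)$. It follows that $\varepsilon_n\beta^\circ=o_P(n^{-1/2})$.

Let $\Pi_E$ be the orthogonal projection onto $E$. The first-order conditions and a Taylor expansion give
$$\Pi_E\big[\nabla_\theta L_n(\theta_0,0)+\{J+o_P(1)\}(\Pi\beta^\circ-\theta_0)\big]=O_P(\mu+\lambda)+o_P(n^{-1/2}).$$
Since $\Pi\beta^\circ-\theta_0\in E$, this gives the rate and the limit law. The bound on the gradient follows because the Hessian is bounded. ∎

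We first determine what any estimator can achieve.

**Theorem 4.2.** *Let (a)–(c) hold, $\sqrt n\,\varepsilon_n\to0$ and $s\ge2$.*

*(i) An estimator with the oracle property at every $s$-sparse $\beta_0$ exists if and only if no circuit has length in $[4,2s]$.*

*(ii) On every design there is an estimator, depending on $N$, that satisfies (O2) and has the grouping effect at every $\beta_0$. It satisfies (O1) at Lebesgue almost every $\beta_0$ on each support.*

*Proof.* Suppose an estimator as in (i) exists. Let $F,F'$ be flats of dimension at most $s$, and let $\theta_0\in F\cap F'$. Then $\theta_0$ has an $s$-sparse representation carried by $F$ and another carried by $F'$. Apply (O1) to both. With probability tending to one, the estimator uses only columns in $F\cap F'$. By (O2), $\theta_0$ lies in their span. Thus $F\cap F'$ is a flat, and Lemma 3.3 gives necessity.

We now construct an estimator.

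1. Minimize $R_n$ over $H$.
2. For each basis of $H$ consisting of columns, expand the minimizer in that basis. Record the flat spanned by the columns whose coefficients exceed $n^{-1/3}$ in absolute value.
3. Let $E$ be the intersection of the recorded flats. Let $F^*$ be a recorded flat of least dimension, with ties broken in a fixed order.
4. Minimize $R_n$ over $E$. Report the representation of this minimizer that is carried by $F^*$ and has least Euclidean norm.

By Lemma 4.1, with probability tending to one the recorded flats are those spanned by the nonzero terms in the expansions of $\theta_0$. Every flat $F$ containing $\theta_0$ contains one of these, since a basis of $F$ extends to a basis of $H$. Hence $\theta_0\in E\subset F(\beta_0)$, and $F^*$ has least dimension among the flats containing $\theta_0$.

The reported vector is balanced and bounded in probability. So the grouping effect holds, and Lemma 4.1 gives (O2) with $\Gamma=\Gamma_E$.

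Suppose $\beta_0$ is $s$-sparse and no circuit has length in $[4,2s]$. Then $F^*\cap F(\beta_0)$ is a flat containing $\theta_0$, so it equals $F^*$. This gives (O1) and completes (i).

On any design, for almost every $\beta_0$ with a given support, every flat containing $\theta_0$ contains $F(\beta_0)$. Then $F^*=F(\beta_0)$, which completes (ii). ∎

**Remark.** When there is a long relation, efficiency itself forces a form of grouping. Suppose the only relation is $x_1+x_2=x_3+x_4$, and (O2) holds at both $(1,1,0,0)$ and $(0,0,1,1)$. The limit law is then concentrated on the line where the two flats meet. Hence $\sqrt n(\hat\beta_1-\hat\beta_2)\to0$ in probability, even if $x_1$ and $x_2$ are uncorrelated.

Next we turn to the Adaptive Elastic Net, which uses no knowledge of $N$. Consider nonrandom tuning with
$$\liminf n\lambda_2>0,\quad \lambda_2=o(\lambda_1),\quad \lambda_1=O(n^{-1/2}),\quad \lambda_1^*=O(\lambda_2),\quad n^{(1+\gamma)/2}\lambda_1^*\to\infty.\tag{4.2}$$
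One choice is $\lambda_1=n^{-1/2}$, $\lambda_2=\lambda_1^*=n^{-3/4}$ and any $\gamma\ge1$.

**Theorem 4.3.** *Let (a)–(c), (4.2) and $(N_s)$ hold, with $s\ge2$ and $\sqrt n\,\varepsilon_n\to0$. Then the Adaptive Elastic Net has the oracle property and the grouping effect at every $s$-sparse $\beta_0$. Moreover, $\hat\beta\to b_0(\theta_0)$ in probability, and the two vectors have the same support with probability tending to one.*

*Proof.* A circuit in $F(\beta_0)$ has length at most $s+1$, hence at most three by Lemma 3.4. Let $B$ be the set of indices whose columns are parallel to a generator of the cell of $\theta_0$ in $F(\beta_0)$. By $(N_s)$ and (C1), every minimal representation of $\theta_0$ is supported in $B$. Since $b_0(\theta_0)$ is balanced, its support is exactly $B$.

*Step 1: the Elastic Net.* Lemma 4.1 applies to $\tilde\beta$ with $D=\mathbb R^p$. The first-order conditions give
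$$\lambda_1g+2\lambda_2\tilde\beta+r\in H,\qquad g\in\partial\|\tilde\beta\|_1,\qquad r=\varepsilon_n\nabla_vL_n=o_P(1/n)=o_P(\lambda_2).\tag{4.3}$$
So $\tilde\beta$ minimizes $\lambda_1\|b\|_1+\lambda_2|b|^2+\langle r,b\rangle$ among the representations of $\Pi\tilde\beta$. By strong convexity,
$$|\tilde\beta-b_{\lambda_2/\lambda_1}(\Pi\tilde\beta)|\le|r|/(2\lambda_2)=o_P(1).$$
Lemma 3.5 now gives $\tilde\beta\to b_0(\theta_0)$ in probability.

By (4.3), the distance from $\partial\|\tilde\beta\|_1$ to $H$ is $o_P(1)$. This subdifferential is one of finitely many compact sets. It therefore meets $H$ with probability tending to one, and then $\tilde\beta$ is minimal.

Let $Q$ be the closure of the set of vectors with the same signs as $\tilde\beta$. On this event every vector in $Q$ is minimal. The cone $\Pi Q$ contains $\Pi\tilde\beta$ and is one of finitely many closed cones. So it contains $\theta_0$ with probability tending to one. By Hoffman's bound, $\tilde\beta$ is then within $O(|\Pi\tilde\beta-\theta_0|)$ of a minimal representation of $\theta_0$. Consequently
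$$\tilde\beta_j=O_P(n^{-1/2})\quad\text{and}\quad\sqrt n\,\lambda_1^*\omega_j\xrightarrow{P}\infty\qquad(j\notin B).\tag{4.4}$$

*Step 2: the oracle property.* Let $\beta^\circ$ minimize the adaptive criterion over the vectors supported in $B$. The weights on $B$ converge to positive constants, and $\lambda_1^*+\lambda_2=o(n^{-1/2})$. So Lemma 4.1 applies, with $E=\operatorname{span}\{a_j:j\in B\}\subset F(\beta_0)$.

In particular $\nabla R_n(\beta^\circ)=O_P(n^{-1/2})$. By (4.4), with probability tending to one $\beta^\circ$ also satisfies the optimality conditions outside $B$, and then $\hat\beta=\beta^\circ$. This proves (O1), and (O2) with $\Gamma=\Gamma_E$.

*Step 3: the grouping effect.* Let $a_j=a_l$. Either both indices lie in $B$ or neither does, and only the first case remains. Subtract the two first-order conditions. Since the subdifferential of the absolute value is monotone,
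$$2\lambda_2|\hat\beta_j-\hat\beta_l|\le\lambda_1^*|\omega_j-\omega_l|+o_P(1/n).$$
The two weights have the same limit, so the right side is $o_P(\lambda_2)$.

The distinct columns indexed by $B$ are linearly independent. Hence the sum of the coefficients in each class of equal columns converges to the corresponding sum for $b_0(\theta_0)$. Therefore $\hat\beta\to b_0(\theta_0)$, and all of $B$ is selected with probability tending to one. ∎

The Elastic Net can select linearly dependent sets, and the second step can then change the representation. One might therefore expect a larger ridge term, followed by reweighting, to succeed on more designs. For nonrandom tuning it does not.

**Theorem 4.4.** *Let (a)–(c) hold, $\varepsilon_n=0$ and $s\ge2$, and suppose $(N_s)$ fails. Take any $\gamma>0$ and any nonrandom sequences $\lambda_1\ge0$, $\lambda_2>0$, $\lambda_1^*>0$. Then there are a set $S$ of at most $s$ indices with independent columns, and a nonempty open set of vectors $\beta_0\in\mathbb R^S$, at which the following two statements cannot both hold:*
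$$\Pi\hat\beta\xrightarrow{P}\theta_0,\qquad \hat\beta_j\xrightarrow{P}0\ \text{ whenever }a_j\notin F(\beta_0).\tag{4.5}$$
*In particular, the Adaptive Elastic Net lacks the oracle property at these vectors.*

*Proof.* Given a flat $F$, write $b=b^{\rm in}+b^{\rm out}$ according to whether $a_j\in F$.

*Step 1: reduction.* Suppose $\lambda_2$ stays away from zero along a subsequence. The first-order conditions give $2\lambda_2|\hat\beta|\le|\nabla R_n(\hat\beta)|$. Under (4.5) the right side tends to zero, which forces $\theta_0=0$.

Suppose instead that $\lambda_1$ stays away from zero along a subsequence. Since $|\nabla R_n(0)|\le O(|\theta_0|)+o_P(1)$, for small $\theta_0$ we have $\tilde\beta=\hat\beta=0$ with probability tending to one along it.

The theorem holds in both cases. So we may assume $\lambda_1,\lambda_2\to0$, and then $\Pi\tilde\beta\to\theta_0$ by (4.1). Pass to a subsequence along which $\lambda_2/\lambda_1\to\rho\in[0,\infty]$.

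*Step 2: an obstruction.* Let $F$ be a flat and $\theta\in F$. Put $b=b_\rho(\theta)$ and $w_j=|b_j|^{-\gamma}\in(0,\infty]$. Call $(F,\theta)$ *obstructed* if, for every balanced representation $\beta'$ of $\theta$ carried by $F$, there is $h\in N$ with
$$\langle\beta',h\rangle<0,\qquad \sum_{j:\,h_j\beta'_j\ge0}w_j|h_j|\;<\sum_{j:\,h_j\beta'_j<0}w_j|h_j|.\tag{4.6}$$
The left sum must be finite, but the right sum may be infinite.

We claim that, for an obstructed pair, there is no sequence of samples and tuning values along which
$$\lambda_2/\lambda_1\to\rho,\qquad\Pi\tilde\beta\to\theta,\qquad\Pi\hat\beta\to\theta,\qquad\hat\beta^{\rm out}\to0.\tag{4.7}$$

Suppose there is one. As $R_n$ depends only on $\Pi\beta$, each estimator minimizes its penalty among the representations of its image. Thus $\tilde\beta=b_{\lambda_2/\lambda_1}(\Pi\tilde\beta)\to b$ and $\omega_j\to w_j$. By uniqueness, $\hat\beta$ is balanced.

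The sequence $\hat\beta$ is bounded. Otherwise $\hat\beta/|\hat\beta|$ would have a limit point $h\in N$, and a small move along $-h$ would eventually decrease the penalty. So along a subsequence $\hat\beta\to\beta'$, a balanced representation of $\theta$ carried by $F$.

Take $h$ from (4.6). Eventually both $|\beta|^2$ and $\sum\omega_j|\beta_j|$ have negative derivatives at $\hat\beta$ in the direction $h$. This contradicts optimality, whatever the ratio $\lambda_2/\lambda_1^*$. The claim is proved.

Let $S$ index a basis of $F$. Suppose (4.5) held at vectors in $\mathbb R^S$ with images arbitrarily close to $\theta$. Choosing a large sample size and a suitable outcome for each would give (4.7). So (4.5) fails on a nonempty open subset of $\mathbb R^S$. It remains to find an obstructed pair with $\dim F\le s$.

*Step 3: the case $\rho<\infty$.* Let $F$ have least dimension $k$ among the flats that are not $\ell_1$-closed. Then $2\le k\le s$. Circuits in $F$ have length at most $k+1$. If $k\ge3$, then $k+1\le2(k-1)$ and $(N_{k-1})$ holds. By Lemma 3.4, circuits in $F$ therefore have length at most three for every $k$, and the cells of $F$ are defined.

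We shall find $\theta\in F$ such that $b=b_0(\theta)$ satisfies:

- **(A)** $\theta$ is not in the span of the columns used by $b^{\rm in}$;
- **(B)** $\Pi b^{\rm out}$ lies in the cell of $\theta$.

This suffices. Both properties survive positive scaling, and $b_\rho(t\theta)=t\,b_{\rho t}(\theta)=b_0(t\theta)$ for small $t>0$. We may thus assume $b_\rho(\theta)=b$.

Given $\beta'$, use (B) and (C2) to choose a representation $\beta''$ of $\Pi b^{\rm out}$ with the support and signs of $\beta'$. Put $h=b^{\rm out}-\beta''$. Then $\langle\beta',h\rangle=-\langle\beta',\beta''\rangle<0$. The left sum in (4.6) runs over the support of $b^{\rm out}$ and is finite. By (A), some $j$ has $\beta'_j\ne0$ and $b_j=0$, so the right sum is infinite.

To find $\theta$, let $M$ be the convex hull of all the $\pm a_j$. Let $M_F$ be the convex hull of those in $F$.

*First suppose $M\cap F\ne M_F$.* Choose a vertex $\theta$ of $M\cap F$ outside $M_F$. Then $\|b\|_1=1$ and $b^{\rm out}\ne0$. If $b^{\rm in}\ne0$, then $\theta$ is a proper convex combination of
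$$\Pi b^{\rm in}/\|b^{\rm in}\|_1\in M_F\quad\text{and}\quad\Pi b^{\rm out}/\|b^{\rm out}\|_1\in M\cap F.$$
This contradicts the choice of $\theta$. Hence $b^{\rm in}=0$, and (A) and (B) hold.

*Now suppose $M\cap F=M_F$.* Then every point of $F$ has a minimal representation carried by $F$.

Since $F$ is not $\ell_1$-closed, some minimal representation of a point of $F$ has a nonzero outside part $z$. The vector $z$ is itself minimal, and $\theta^\circ=\Pi z\in F$. The proper subflats of $F$ are $\ell_1$-closed, so $\theta^\circ$ lies in none of them. Its cell $K$ therefore has $k$ generators. Let $d$ be a minimal representation of $\theta^\circ$ carried by $F$.

Choose $y\in H\cap\partial\|z\|_1$, and call a vector $x$ *aligned* if $\langle y,x\rangle=\|x\|_1$. Aligned vectors are minimal. Their sums are aligned and involve no cancellation. If a point has an aligned representation, then all its minimal representations are aligned. It follows that $d$ is aligned, and so is every minimal representation of a point of $K$.

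If $x$ is aligned and carried by $F$, then (C1) applied to $x+d$ shows that
$$\text{the signed columns of }x\text{ are generators of }K.\tag{4.8}$$

Fix a generator $u$ of $K$. Put $\theta=\theta^\circ+tu\in K$ with $t>0$, and $b=b_0(\theta)$. Suppose $b^{\rm in}$ uses all $k$ generators. As $b$ is balanced, its support contains that of $d$. So $b+\tau(z-d)$ is an aligned representation of $\theta$ for small $\tau>0$. Since $b$ has least Euclidean norm, $\langle b,z-d\rangle\ge0$.

As $t\to\infty$, however, $b/t\to b_0(u)$ by Lemma 3.5. This limit is supported on exactly the columns parallel to $u$. Hence
$$\langle b/t,\,z-d\rangle\to-\langle b_0(u),d\rangle<0.$$
So for large $t$ the vector $b^{\rm in}$ omits a generator. With (4.8), this proves (A), and also $b^{\rm out}\ne0$.

Like $\theta^\circ$, the point $\Pi b^{\rm out}\in F$ lies in a cell with $k$ generators. Its minimal representations carried by $F$ are aligned. By (4.8) this cell is $K$, which proves (B).

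*Step 4: the case $\rho=\infty$.* Now $b=\theta$, that is, $b_l=\langle\theta,a_l\rangle$. By Lemma 3.4, some circuit has length at least four. Put
$$U_i=\operatorname{span}\{a_l:\langle a_l,a_i\rangle\ne0\}.$$
We claim that some ordinary plane is spanned by columns $a_i,a_j$ with $a_j\in U_i$.

Suppose not. Then the two directions of every ordinary plane are orthogonal. If there were no circuit of length four, the blocks in the proof of Lemma 3.2 would be well defined and mutually orthogonal. All circuits would then have length at most three. So there is a circuit of length four. Let $E$ be its span.

By the Sylvester–Gallai theorem, $E$ contains an ordinary plane, spanned by some $a_i,a_j$. Every column in $E$ lies in $U_i\cap E$ or in $a_i^\perp\cap E$. Both are proper subspaces of $E$, the first because $a_j\notin U_i$. Each contains at most two members of the circuit. Hence they are planes, one containing two members $u,u'$ and the other the remaining two, $v,v'$.

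Each plane spanned by one of $u,u'$ and one of $v,v'$ is then ordinary. So $\operatorname{span}(u,u')$ is orthogonal to $\operatorname{span}(v,v')$. This is impossible in dimension three, and the claim follows.

Let $F$ be the ordinary plane given by the claim. There are two cases.

If $\langle a_i,a_j\rangle\ne0$, take $\theta=a_i-\langle a_i,a_j\rangle a_j/|a_j|^2$. Then $b_j=0$, whereas $\beta'_j\ne0$. Put $h=b-\beta'$. Since $b=\Pi\beta'$, we have $\langle\beta',h\rangle=-|h|^2<0$. Wherever $b_l=0$ we have $h_l=-\beta'_l$. So the left sum in (4.6) is finite and the right sum is infinite.

If $\langle a_i,a_j\rangle=0$, write $a_j=\Pi z$ with $z$ supported on $\{l:\langle a_l,a_i\rangle\ne0\}$. Take $\theta=a_i+ta_j$ with $t\ne0$. Necessarily $\beta'=b_0(a_i)+t\,b_0(a_j)$. Put $h=\operatorname{sgn}(t)\{z-b_0(a_j)\}$. Then
$$\langle\beta',h\rangle=\operatorname{sgn}(t)\langle b_0(a_i),z\rangle-|t|\,|b_0(a_j)|^2,$$
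which is negative for a suitable sign of $t$. As $t\to0$, the weights on the support of $z$ stay bounded, while $w_j\to\infty$. So (4.6) holds for small $t$ of that sign. ∎

Taking $s=\max(p,2)$ in Lemma 3.4 and Theorems 4.2–4.4 gives the classification.

**Theorem 4.5.** *Let (a)–(c) hold and $\sqrt n\,\varepsilon_n\to0$. The following are equivalent.*

1. *Every minimal linear relation among the components of $X$ involves at most three of them.*
2. *Some estimator has the oracle property at every $\beta_0$.*
3. *The Adaptive Elastic Net with tuning (4.2) has the oracle property and the grouping effect at every $\beta_0$.*

*If $\varepsilon_n=0$, they are also equivalent to the following.*

4. *For some nonrandom tuning, the Adaptive Elastic Net has the oracle property at almost every $\beta_0$ on each support.*

## 5. Examples

**The design of Li, Wei and Dai.** The relation $x_4=2x_1+x_2/2+x_3/2$ has four terms, but it is not minimal, because $x_2=x_3$. The circuits are $\{2,3\}$, $\{6,7\}$, $\{1,2,4\}$ and $\{1,3,4\}$. Theorem 4.5 therefore gives both properties for bounded standardized covariates with these relations. The simulation in [12] used Gaussian covariates, which (a) does not cover.

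The exclusion of $x_4$ reported there reflects the signs chosen. The relevant part of the linear predictor is $-x_1+4x_2$, whose cell is generated by $-x_1$ and $x_2$. For the predictor $x_1+4x_2=x_4/2+7x_2/2$, Theorem 4.3 shows that the method selects $x_4$ and drops $x_1$. The selected flat is correct in both cases.

**A factor with all its levels.** Let a factor have $k$ levels with positive probabilities $\pi_j$, independent of censoring. Enter all $k$ indicators, and suppose there is no other relation. After standardization, $N$ is spanned by the vector with entries $h_j=\{\pi_j(1-\pi_j)\}^{1/2}$.

For $k=2$ or $3$, the method has the oracle property everywhere. For $k\ge4$ and $s\ge2$, some estimator has it at all $s$-sparse vectors exactly when $k>2s$. The Adaptive Elastic Net with nonrandom tuning can attain it exactly when the $s$ largest $h_j$ sum to less than $\|h\|_1/2$. For $\pi=(0.47,0.47,0.02,0.02,0.02)$ and $s=2$, the first condition holds and the second fails.

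When there is a single relation, choosing the tuning parameters from the data does not help, provided the first-step penalties vanish.

**Proposition 5.1.** *Let (a)–(c) hold and $\varepsilon_n=0$. Let $N$ be spanned by a vector $h$ with $k\ge4$ nonzero entries, and suppose the $s$ largest $|h_j|$ sum to at least $\|h\|_1/2$. Then there is an $s$-sparse $\beta_0$ at which (4.5) fails for every fixed $\gamma$ and every random tuning with $\lambda_1+\lambda_2\xrightarrow{P}0$.*

*Proof.* Order the $|h_j|$ decreasingly. Let $S$ be the shortest initial segment with sum at least $\|h\|_1/2$, and let $i$ be its last index. The strict triangle inequality for the norm defined by $G$ gives $|S|\ge2$. Also $|S|\le\lceil k/2\rceil\le k-2$, so the flat $F$ spanned by these columns contains no other column.

Put $\beta_0=h_ie_i+t\sum_{j\in S\setminus\{i\}}h_je_j$, with $t>1$ chosen so that $\langle\beta_0,h\rangle=|h|^2$. Then $b=\beta_0-h$ is orthogonal to $N$. By the choice of $S$, the function $\tau\mapsto\|\beta_0-\tau h\|_1$ is nonincreasing on $[0,1]$ and increasing on $[1,t]$. So $b$ is also minimal, and $b_\rho(\theta_0)=b$ for every $\rho\in[0,\infty]$.

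On the support of $h$, the vector $b$ vanishes only at $i$. Thus (4.6) holds for $\beta'=\beta_0$ in the direction $-h$, for every $\rho$. If (4.5) held, we could choose outcomes satisfying (4.7) for some $\rho$. Step 2 of the proof of Theorem 4.4 excludes this. ∎

For example, if $x_1+x_2=x_3+x_4$, the proof gives $\beta_0=(3,1,0,0)$. This is the unique sparsest representation of its linear predictor. Yet the Elastic Net tends to $(2,0,1,1)$ for every mixture of the two penalties, and the adaptive step does not repair the error.

## 6. Conclusion

For the Cox model with a fixed number of bounded standardized covariates, we have determined which linear relations, holding up to $o(n^{-1/2})$, permit the oracle property. If all minimal relations have length at most three, the Adaptive Elastic Net has both the oracle property and the grouping effect. If one is longer, no estimator has the oracle property everywhere.

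For exact relations and nonrandom tuning, the method can succeed at all $s$-sparse vectors precisely under $(N_s)$. Otherwise it fails on an open set of coefficients, whereas a search over bases succeeds almost everywhere. We have not treated growing dimension, and the analogue of Theorem 4.4 for data-driven tuning is proved only for a single relation.
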